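# Gaussian Mixtures for Constant-Step Stochastic Approximation beyond Isolated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant laws of constant-step stochastic approximation are known to be moment-accurate Gaussian mixtures when the drift has finitely many hyperbolic equilibria. We remove this hypothesis and obtain rates. Under confinement, descent and finite-variance noise, the rescaled drift is asymptotically a Gaussian mixture in the second-order Wasserstein distance $W_2$, with no assumption on the geometry of the equilibrium set. Under an error bound that admits manifolds of minima and of saddles, the invariant law itself is within $o(\sqrt a)$ of a continuous mixture with its own weights, where $a$ is the step size. With noise moments of order $p\in(2,4)$ and a $\beta$-Hölder covariance square root, the error for finitely many equilibria is $O(a^{p/4}+a^{(1+\beta)/2})$, and both exponents are optimal. On manifolds, this rate holds up to logarithms for a mixture that retains tangential covariance. All bounds are uniform over invariant laws.

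## 1 Introduction

Stochastic gradient descent (SGD) with a constant step $a$ settles into a stationary cloud around the critical points of its objective. Li and Wu (2026) proved that, when these points are hyperbolic and finite in number, every invariant law is within $W_2$ distance $o(\sqrt a)$ of a Gaussian mixture centered at them. Continuous symmetries and overparameterization violate this hypothesis, and the theorem gives no rate. Its authors name equilibrium manifolds and quantitative $W_2$ bounds as further directions. How much Gaussian structure survives when equilibria are neither isolated nor nondegenerate, and how accurate is it?

One obstacle is that a degenerate root need not have fluctuations of order $\sqrt a$. A quartic minimum has scale $a^{1/4}$ and a non-Gaussian limit (Zhang, Mao and Mukherjee, 2026). Another obstacle appears on a manifold of roots. Noise along the manifold is of the same order as the normal fluctuation and is correlated with it, so an $o(\sqrt a)$ approximation must separate the two.

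We consider the stochastic approximation (SA) recursion
$$X_{k+1}=X_k-ag(X_k)+a\xi(X_k,\zeta_{k+1}),\qquad X_k\in\mathbb R^d,\tag{1.1}$$
with i.i.d. observations $\zeta_k$ and centered innovations.

We address the first obstacle by studying the residual $g(X)/\sqrt a$, which remains bounded in $L^2$ at degenerate roots. Its limit is a Gaussian part plus a part in the kernel of the Jacobian, which the linearized dynamics leave undetermined. The Gaussian part accounts for all of the stationary energy, so the kernel part vanishes. For the second obstacle, we couple a stationary block of length $T$ to a linear Gaussian system and resample the endpoint of its Brownian motion. This makes position and fluctuation independent at scaled cost $O(T^{-1/2})$.

**Contributions.** **General root sets.** Theorem 3.1 gives a moment-accurate mixture for the residual without finiteness, smoothness or nondegeneracy of the root set. **Equilibrium manifolds.** Theorem 3.3 proves the $o(\sqrt a)$ approximation under an error bound, and contains the all-root theorem of Li and Wu. Section 4 derives consequences for losses and weights. **Transport rates.** Theorem 5.2 gives $W_2$ rates that allow saddles and singular covariances, and Proposition 5.3 shows that their exponents are optimal.

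**Relation to existing theory.** Single-center stationary limits were studied by Pflug (1986) and Chen, Mou and Maguluri (2022). Recent quantitative results include stationary $W_1$ bounds (Wang et al., 2026; Seo, 2026), stationary $W_2$ bounds (Zhang and Xie, 2026a), decreasing-step $W_p$ bounds (Zhang and Xie, 2026b) and trajectory couplings (Keslin and Wu, 2026). These also concern one center. The closest work is Li and Wu (2026), from which we take the energy-matching idea and the estimates of Lemmas A.1–A.2.

| Work | Equilibria | Relevant conclusion |
|---|---|---|
| Wang et al. (2026); Zhang and Xie (2026a) | One, stable | Scaled $W_1$ and $W_2$ errors of order $\sqrt a$ |
| Zhang, Mao and Mukherjee (2026) | One flat convex minimum | Non-Gaussian weak limit |
| Li and Wu (2026) | Finitely many, hyperbolic | $W_2$ error $o(\sqrt a)$; rates for bounded smooth tests |
| Theorem 3.1 | Arbitrary | $W_2$ mixture limit for the residual |
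| Theorems 3.3 and 5.2 | Error bound, including manifolds | $W_2$ error $o(\sqrt a)$; $W_2$ rates |

Near a manifold of minima, Katzenberger (1991) and Li, Wang and Arora (2022) derive tangential diffusions on finite rescaled horizons. Dereich and Kassing (2023) treat averaged iterates with decreasing steps. Wojtowytsch (2021) studies invariant laws of a diffusion model, and Azizian et al. (2024) give exponential asymptotics for the mass near critical components. Our object is the fluctuation law, with its second moments, under every invariant probability of the discrete chain.

The rates use a weighted martingale normal approximation, which we prove in the form needed and do not claim as a contribution. It follows Rio's (2009) passage from smooth tests to $W_2$, extended to $\mathbb R^d$ by Bołbotowski and Bouchitté (2025). Related bounds appear in Bonis (2020), Fang, Koike and Su (2026) and arXiv:2612.18228.

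## 2 Model and assumptions

Let $P_a$ be the kernel of (1.1) and $\mathcal I_a$ its set of invariant probabilities. Put $C(x)=\mathbb E[\xi(x,\zeta)\xi(x,\zeta)^T]$ and $\sigma(x)=C(x)^{1/2}$. The root set is $\mathcal M=g^{-1}(0)$, the distance to it is $d_{\mathcal M}$, and $\mathsf n(x)$ is a Borel choice of nearest root.

We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_q$ for $L^q$ norms. Positive constants $c,K$ may change between lines and do not depend on small $a$ or on $\pi\in\mathcal I_a$.

**Assumption 2.1 (Confinement and descent).**

1. $\mathbb E\xi(x,\zeta)=0$ and $\operatorname{tr}C(x)\le c_0+c_1|g(x)|^2$. For small $a$ the kernel $P_a$ is Feller, and $C$ is continuous at each point of $\mathcal M$.
2. The drift $g$ is $C^1$ and globally Lipschitz, and $\langle x,g(x)\rangle\ge\kappa|x|^2-b$ with $\kappa>0$.
3. Some $U\in C^2$ with bounded Hessian satisfies, with $c_U>0$,
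$$\langle\nabla U,g\rangle\ge c_U|g|^2,\qquad|\nabla U|\le K_U|g|.\tag{2.1}$$

For $g=\nabla F$, item 3 holds with $U=F$. Thus every dissipative $C^2$ objective with bounded Hessian is allowed.

The standing assumption of Li and Wu implies Assumption 2.1. Only the last inequality in (2.1) needs checking. The function $\langle\nabla U,g\rangle$ is minimal at each root $m$, so $Dg(m)^T\nabla U(m)=0$, and hyperbolicity gives $\nabla U(m)=0$. Hence $|\nabla U|\le Kd_{\mathcal M}$, and $d_{\mathcal M}\le K|g|$ in their setting.

## 3 Gaussian mixtures on general root sets

For $m\in\mathcal M$, write $A=A(m)=Dg(m)$ and $C=C(m)$. Descent forces the eigenvalue zero of $A$ to be semisimple and excludes other imaginary eigenvalues (Lemma B.1). Let $P^0,P^s,P^u$ be the spectral projectors for zero, for positive real parts and for negative real parts. Define
$$\bar S(m)=\int_0^\infty e^{-tA}P^sC(P^s)^Te^{-tA^T}\,dt,\qquad\Theta(m)=A\bar S(m)A^T.$$
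The matrix $\bar S$ can be unbounded near a change of rank, but $\Theta$ is always continuous on $\mathcal M$.

We write $w\otimes\mathsf N(0,S)$ for the law of $(m,z)$ when $m\sim w$ and $z\mid m\sim\mathsf N(0,S(m))$. Pairs are compared with squared cost $|m-m'|^2+|z-z'|^2$.

**Theorem 3.1 (Residual mixture for arbitrary root sets).** *Under Assumption 2.1, $\mathcal I_a$ is nonempty for small $a$. For $X\sim\pi\in\mathcal I_a$, let $M=\mathsf n(X)$, $V=g(X)/\sqrt a$ and $\nu_\pi=\mathcal L(M)$. Then*
$$\sup_{\pi\in\mathcal I_a}W_2\bigl(\mathcal L(M,V),\,\nu_\pi\otimes\mathsf N(0,\Theta)\bigr)\longrightarrow0.\tag{3.1}$$
*Moreover,*
$$\lim_{R\to\infty}\limsup_{a\downarrow0}\sup_{\pi\in\mathcal I_a}\mathbb E[|V|^2;|V|>R]=0,\qquad\sup_{\pi\in\mathcal I_a}\int|AP^uC|\,d\nu_\pi\longrightarrow0.\tag{3.2}$$

The root set may have singularities or infinitely many components, and the rank of $A$ may vary on it. The last limit confines asymptotic mass to roots where the noise excites no unstable direction.

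**From residuals to iterates.** To pass from $g(X)$ to $X$, we need the residual to control the displacement.

**Assumption 3.2 (Error bound).** For some $c_g>0$ and all $x$, $|g(x)|\ge c_gd_{\mathcal M}(x)$.

Under Assumption 2.1, this holds when $\mathcal M$ is a finite disjoint union of closed $C^1$ submanifolds, of any dimensions, with $T_m\mathcal M=\ker A(m)$. Indeed, $A$ is then uniformly injective on normal spaces, and dissipativity handles large $x$. Morse–Bott objectives are therefore covered, including their saddle manifolds. Rebjock and Boumal (2023) give equivalent conditions near minima.

We label a point by projecting along the range of the Jacobian:
$$\Pi(x)=\mathsf n\bigl(m+P^0(m)(x-m)\bigr),\qquad m=\mathsf n(x).$$
This is the nearest root if $\mathcal M$ is finite or $g$ is a gradient (Lemma C.1). Put $Y=\Pi(X)$, $Z=(X-Y)/\sqrt a$ and $w_\pi=\mathcal L(Y)$, and define
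$$\bar G_{a,\pi}=\int_{\mathcal M}\mathsf N(m,a\bar S(m))\,w_\pi(dm),\qquad\mathcal E_a(\pi)=W_2\bigl(\mathcal L(Y,Z),\,w_\pi\otimes\mathsf N(0,\bar S)\bigr).$$
For finite $\mathcal M$, the same-label cost of Li and Wu is
$$D_a(\pi)^2=\sum_{m:\,w_\pi(m)>0}w_\pi(m)\,W_2^2\bigl(\mathcal L(Z\mid Y=m),\mathsf N(0,\bar S(m))\bigr).$$

**Theorem 3.3 (Gaussian approximation on equilibrium manifolds).** *Under Assumptions 2.1 and 3.2,*
$$\sup_{\pi\in\mathcal I_a}\Bigl\{a^{-1/2}W_2(\pi,\bar G_{a,\pi})+\mathcal E_a(\pi)\Bigr\}\longrightarrow0.\tag{3.3}$$
*If $\mathcal M$ is finite, then also $\sup_{\pi\in\mathcal I_a}D_a(\pi)\to0$.*

The finite case recovers Theorem 3.3 of Li and Wu, with $C^1$ instead of $C^2$ drift. On a manifold, the accuracy $o(\sqrt a)$ includes the tangential directions. It requires no ellipticity and no regularity of $w_\pi$.

The error bound cannot be dropped from (3.3). Take $g(x)=x^3/(1+x^2)$ with additive noise of variance one, so that $\bar G_{a,\pi}=\delta_0$. Stationarity of $X^2$ gives $a/2\le\mathbb E[Xg(X)]\le\|X\|_2\|g(X)\|_2$. Theorem 3.1 gives $\|g(X)\|_2=o(\sqrt a)$, so $a^{-1/2}W_2(\pi,\delta_0)\to\infty$.

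## 4 Gradient moments, losses and tangential balance

All remainders in this section are uniform over $\pi\in\mathcal I_a$. The first prediction needs no error bound.

**Corollary 4.1 (Gradient second moments).** *Under Assumption 2.1, $\mathbb E[g(X)g(X)^T]=a\int\Theta\,d\nu_\pi+o(a)$. If $g=\nabla F$, then in an orthonormal eigenbasis of $D^2F(m)$ with eigenvalues $\lambda_i$,*
$$\Theta_{ij}=\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}C_{ij}\quad\text{if }\lambda_i,\lambda_j>0,\qquad\Theta_{ij}=0\quad\text{otherwise}.$$

With the error bound, the normal moments determine the objective gap and constrain the weights.

**Corollary 4.2 (Loss and balance of the weights).** *Suppose Assumptions 2.1 and 3.2 hold. If $g=\nabla F$, then*
$$\mathbb E[F(X)-F(Y)]=\frac a4\int\operatorname{tr}(P^sC)\,dw_\pi+o(a).\tag{4.1}$$
*If $g\in C^2$, and $f\in C^2$ has bounded Hessian and satisfies $A^T\nabla f=0$ on $\mathcal M$, then*
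$$\int\Bigl\{\operatorname{tr}[D^2f\,(C-2A\bar S)]-\sum_i\partial_if\,\operatorname{tr}(D^2g_i\,\bar S)\Bigr\}dw_\pi\longrightarrow0.\tag{4.2}$$

Formula (4.1) extends the quarter-trace rule (Yaida, 2019; Li and Wu, 2026): noise in flat directions contributes nothing to the leading gap. Equation (4.2) is a stationarity equation for the slow motion along $\mathcal M$.

## 5 Noise tails and transport rates

More regularity near the roots makes the approximation quantitative.

**Assumption 5.1 (Local moments and regularity).** The drift is $C^2$, and the rank of $C$ is locally constant on $\mathcal M$. There are $p\in(2,4)$, $\beta\in(0,1]$ and $\rho_0>0$ such that, for $m\in\mathcal M$ and $|x-m|\le\rho_0$,
$$\mathbb E|\xi(x,\zeta)|^p\le K,\qquad|\sigma(x)-\sigma(m)|\le K|x-m|^\beta.$$

The rank condition is automatic for finite $\mathcal M$. Mean-square Lipschitz innovations have $\beta=1$ even when $C$ is singular, because $|\sigma(x)-\sigma(m)|\le\sqrt2\,\|\xi(x,\zeta)-\xi(m,\zeta)\|_2$ (Araki and Yamagami, 1981).

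With $P^c=P^0+P^s$, set
$$r(a)=a^{(p-2)/4}+a^{\beta/2},\qquad Q_T(m)=\int_0^Te^{-tA}P^cC(P^c)^Te^{-tA^T}\,dt,$$
and let $G_{a,\pi,T}=\int\mathsf N(m,aQ_T(m))\,w_\pi(dm)$.

**Theorem 5.2 (Transport rates).** *Under Assumptions 2.1, 3.2 and 5.1, the following bounds hold for all small $a$ and all $\pi\in\mathcal I_a$.*

1. *If $\mathcal M$ is finite, then*
$$D_a(\pi)\le Kr(a),\qquad W_2(\pi,\bar G_{a,\pi})\le K\bigl(a^{p/4}+a^{(1+\beta)/2}\bigr).$$
2. *In general, let $T_a=a\lceil K_*a^{-1}\log(1/a)\rceil$ for a sufficiently large constant $K_*$. Then*
$$\mathcal E_a(\pi)+a^{-1/2}W_2(\pi,G_{a,\pi,T_a})\le Kr(a)\log^{3/2}(1/a).$$
*If $P^sC(P^0)^T=0$ on $\mathcal M$, then $G_{a,\pi,T_a}$ may be replaced by $\bar G_{a,\pi}$.*

The last condition holds, for example, for a gradient drift whose noise covariance commutes with the Hessian. The theorem assumes neither excitation of saddles nor a higher stationary moment.

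**Proposition 5.3 (Optimal exponents).** *Fix $p\in(2,4)$ and $\beta\in(0,1]$, and let $g(x)=x$ on $\mathbb R$. There are two noise mechanisms satisfying the assumptions of Theorem 5.2 for which, respectively,*
$$D_a(\pi)\ge c\,a^{(p-2)/4}\log^{-p/2}(1/a)\qquad\text{and}\qquad D_a(\pi)\ge c\,a^{\beta/2}.$$

## 6 Discussion

Descent and finite variance make the stationary residual asymptotically a Gaussian mixture, whatever the root set. The error bound transfers this description to the iterate, and local noise moments determine the rate.

Two quantitative questions remain. With four or more moments and $\beta=1$, Theorem 5.2 gives every scaled exponent below $1/2$, but not the endpoint known in single-center models. When normal and tangential noise are correlated, we obtain the optimal exponent for $\mathcal E_a$ and $G_{a,\pi,T_a}$, but we do not determine the optimal rate for $\bar G_{a,\pi}$.

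## Guide to the appendices

| Question | Location |
|---|---|
| Concentration, energy and Gaussian block noise | Appendix A |
| Root linearization and Theorem 3.1 | Appendix B |
| Block coupling and Theorem 3.3 | Appendix C |
| Theorem 5.2 | Appendix D |
| Corollaries 4.1–4.2 and Proposition 5.3 | Appendix E |

Throughout, $(X_k)$ is stationary with law $\pi$, and $\xi_k=\xi(X_{k-1},\zeta_k)$. The variables $V_k,Y_k,Z_k$ are $V,Y,Z$ evaluated at $X_k$. A horizon is a number $T=Na\ge1$ with $N$ an integer. It is *fixed* if $N=\lceil T_*/a\rceil$ for a constant $T_*$. Constants depend on the horizon only when written $K_T$.

We prove uniform limits along arbitrary sequences $a\downarrow0$, $\pi\in\mathcal I_a$. A family is *uniformly square integrable* (USI) if it satisfies the first limit in (3.2). Equivalently, for each $\epsilon>0$ it is eventually the sum of a term bounded in $L^4$ and a term of $L^2$ norm at most $\epsilon$. Its product with a bounded variable tending to zero in probability then tends to zero in $L^2$.

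We use the following standard results (Hall and Heyde, 1980; Villani, 2009).

- *Martingale central limit theorem.* If a martingale array satisfies Lindeberg's condition and its predictable covariance converges in probability to a constant $\Sigma$, then its sum converges weakly to $\mathsf N(0,\Sigma)$.
- *Rosenthal's inequality.* Martingale differences satisfy $\mathbb E|\sum D_k|^4\le K\,\mathbb E(\sum\mathbb E_{k-1}|D_k|^2)^2+K\sum\mathbb E|D_k|^4$.
- *Transport.* Convergence in $W_2$ is weak convergence together with uniform integrability of squares. Optimal couplings can be chosen measurably in a parameter. Each is carried by the subdifferential of a proper lower semicontinuous convex function.

## A Concentration, energy and block noise

Assumption 2.1 holds in this appendix and the next. The first two lemmas adapt arguments of Li and Wu to a compact root set.

**Lemma A.1 (Concentration and innovation tails).** *The set $\mathcal M$ is compact and nonempty, and $\mathcal I_a\ne\varnothing$ for small $a$. The innovation $\xi_1$ is USI, and for each $\rho>0$,*
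$$\mathbb E|X|^2\le K,\qquad\mathbb E|g(X)|^2\le Ka,\qquad\mathbb E[1+|g(X)|^2;\,d_{\mathcal M}(X)>\rho]\le K_\rho a.\tag{A.1}$$

*Proof.* Centering and dissipativity give $P_a|x|^2\le(1-\kappa a)|x|^2+Ka$. Cesàro averages of the laws are therefore tight, and their limits are invariant by the Feller property. Every invariant $\pi$ satisfies
$$\int(|x|^2\wedge R)\,d\pi\le\int\bigl\{((1-\kappa a)^n|x|^2+K)\wedge R\bigr\}\,d\pi.$$
Letting $n\to\infty$ and then $R\to\infty$ proves the first bound. Taylor's formula for $U$ and stationarity give $ac_U\mathbb E|g|^2\le Ka^2(1+\mathbb E|g|^2)$, which proves the second. Since $|g|\to\infty$ at infinity, $\mathcal M$ is compact and nonempty, and $|g|$ is bounded below on $\{d_{\mathcal M}>\rho\}$. This proves the third.

The Feller property at one step size makes $x\mapsto\mathcal L(\xi(x,\zeta))$ weakly continuous. Thus
$$\tau_R(x)=\mathbb E(|\xi(x,\zeta)|^2-R)_+=\operatorname{tr}C(x)-\mathbb E(|\xi(x,\zeta)|^2\wedge R)$$
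is continuous at each root and decreases to zero in $R$. Given $\epsilon$, compactness provides $R$ and $\rho$ with $\tau_R\le\epsilon$ on $\{d_{\mathcal M}\le\rho\}$. Then $\pi\tau_R\le\epsilon+K_\rho a$. ∎

Call a Borel map $\psi:\mathbb R^d\to\mathcal M$ a *labeling* if $|x-\psi(x)|\le Kd_{\mathcal M}(x)$. By (A.1) and martingale orthogonality,
$$\max_{k\le N}\|X_k-X_0\|_2\le K\sqrt a\,T.\tag{A.2}$$
For a fixed horizon, $X_k-\psi(X_0)$ thus tends to zero in probability, uniformly in $k\le N$. By compactness, $|C(x)-C(m)|\to0$ as $|x-m|\to0$, uniformly in $m\in\mathcal M$. Together with $|C|\le c_0+c_1|g|^2$, this gives
$$\max_{k\le N}\mathbb E|C(X_k)-C(\psi(X_0))|\to0.\tag{A.3}$$

**Lemma A.2 (Stationary energy).** *For a labeling $\psi$ and $f\in C^2$ with bounded Hessian,*
$$a^{-1}\mathbb E\langle\nabla f,g\rangle(X)=\tfrac12\mathbb E\operatorname{tr}(D^2f\,C)(\psi(X))+o(1).$$

*Proof.* Put $u=\xi_1-g(X_0)$, which is USI. By stationarity and Taylor's formula, the left side equals $\mathbb E\int_0^1(1-t)\,u^TD^2f(X_0+tau)u\,dt$. The difference $D^2f(X_0+tau)-D^2f(\psi(X_0))$ is bounded and tends to zero in probability, so its contribution vanishes. Now use $\mathbb E[uu^T\mid X_0]=(C+gg^T)(X_0)$, (A.1) and (A.3). ∎

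For $A=A(\psi(X_0))$, define the block noise
$$\Xi=\sqrt a\sum_{k=1}^Ne^{-(N-k)aA}\xi_k.$$

**Lemma A.3 (Conditional Gaussian noise).** *For a fixed horizon and $C=C(\psi(X_0))$,*
$$\mathbb E\,W_2^2\Bigl(\mathcal L(\Xi\mid X_0),\ \mathsf N\Bigl(0,\int_0^Te^{-tA}Ce^{-tA^T}dt\Bigr)\Bigr)\to0.$$

*Proof.* Let $e_a(x)$ be the squared distance given $X_0=x$, and put
$$\ell_a(x)=a\sum_{k=1}^N\mathbb E_x\bigl\{|C(X_{k-1})-C(\psi(x))|+|\xi_k|^2\min(1,\sqrt a|\xi_k|)\bigr\}.$$
Then $e_a\le K_T(1+\ell_a)$, and $\pi\ell_a\to0$ by (A.3) and Lemma A.1.

Suppose $a_n\to0$ and $\ell_{a_n}(x_n)\to0$. Along any subsequence where $\psi(x_n)$ converges, Lindeberg's condition holds and the predictable covariance of $\Xi$ converges in $L^1$ to the limit of the target covariance. The martingale central limit theorem and convergence of second moments give $e_{a_n}(x_n)\to0$.

Consequently, for each $\epsilon>0$ there is $\eta>0$ such that $e_a(x)\le\epsilon$ whenever $a\le\eta$ and $\ell_a(x)\le\eta$. For $a\le\eta$ we obtain $\pi e_a\le\epsilon+K_T(1+\eta^{-1})\pi\ell_a$. ∎

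## B Energy matching at degenerate roots

**Lemma B.1 (Linearization at a root).** *Let $m\in\mathcal M$, $H=D^2U(m)$ and $K_0=1+K_U/c_U$. Every nonzero eigenvalue $z$ of $A$ satisfies $|\operatorname{Re}z|>|\operatorname{Im}z|/(2K_0)$. Also $AP^0=HP^0=0$ and $|P^0|\le K_0$. The maps $\Theta$ and $AP^u$ are continuous on $\mathcal M$.*

*Proof.* We have $\nabla U(m)=0$. Expanding (2.1) at $m$ gives, for real and hence for complex $v$,
$$\operatorname{Re}\langle Hv,Av\rangle\ge c_U|Av|^2,\qquad|Hv|\le K_U|Av|.$$
Let $f=(A-i\tau)v$ with real $\tau\ne0$. Since $\langle Hv,v\rangle$ is real,
$$c_U|Av|^2\le\operatorname{Re}\langle Hv,f\rangle\le K_U|Av||f|.$$
Hence $|\tau||v|\le|Av|+|f|\le K_0|f|$, that is, $|(i\tau-A)^{-1}|\le K_0/|\tau|$.

A Neumann series gives $|(z-A)^{-1}|\le2K_0/|\operatorname{Im}z|$ for nonzero $z$ with $|\operatorname{Re}z|\le|\operatorname{Im}z|/(2K_0)$. The resolvent has at most a simple pole at zero. Thus $AP^0=0$, and $P^0=\lim_{\tau\to0}i\tau(i\tau-A)^{-1}$ has norm at most $K_0$. The bound $|Hv|\le K_U|Av|$ gives $HP^0=0$.

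Let $\Gamma$ be the boundary of $\{\operatorname{Re}z\ge|\operatorname{Im}z|/(2K_0),\ |z|\le\operatorname{Lip}(g)+1\}$. The function $z(z-A)^{-1}$ is holomorphic at zero and is bounded on $\Gamma$ uniformly in $m$. Therefore
$$Ae^{-tA}P^s=\frac1{2\pi i}\int_\Gamma e^{-tz}z(z-A)^{-1}\,dz$$
is continuous in $m$. Its norm is at most $K/(1+t)$, because $\operatorname{Re}z\ge c|z|$ on $\Gamma$. Dominated convergence gives continuity of $\Theta$. The case $t=0$ gives continuity of $AP^u=A-AP^s$. ∎

Let $A^\#$ be the inverse of $A$ on the range of $I-P^0$, extended by zero on $\ker A$.

*Proof of Theorem 3.1.* **A stationary limit.** Take $N=\lceil1/a\rceil$ and $\psi=\mathsf n$, and evaluate $A,H,C$ at $M=\mathsf n(X_0)$. Put $R_k=\nabla U(X_k)/\sqrt a$ and $\Delta_k=(X_k-X_0)/\sqrt a$. The variables $V_k,R_k,\Delta_k$ are bounded in $L^2$ for $k\le N$.

On the segment from $X_0$ to $X_k$, the suprema of $|Dg-A|$ and $|D^2U-H|$ are bounded and tend to zero in probability. By Cauchy–Schwarz, uniformly in $k$,
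$$V_k=V_0+A\Delta_k+o_{L^1}(1),\qquad R_k=R_0+H\Delta_k+o_{L^1}(1).$$
Since $\Delta_k=\Delta_{k-1}-aV_{k-1}+\sqrt a\xi_k$, the sequence $\tilde V_k=V_0+A\Delta_k$ satisfies
$$\tilde V_k=e^{-aA}\tilde V_{k-1}+\sqrt aA\xi_k+a\,o_{L^1}(1).$$

Pass to a subsequence on which $(M,V_0,R_0,\Delta_N,\Xi)$ converges weakly. Denote the limit by $(m,V,R,\Delta,\Xi)$, and let $\nu=\mathcal L(m)$. Then
$$V':=V+A\Delta=e^{-A}V+A\Xi,\qquad R':=R+H\Delta.$$
Stationarity and $\mathsf n(X_N)-M\to0$ in probability imply $(m,V',R')\overset d=(m,V,R)$. By Lemma A.3, given $m$, the vector $\Xi$ is independent of $(V,R)$ and has law $\mathsf N(0,\int_0^1e^{-tA}Ce^{-tA^T}dt)$. Both $V$ and $R$ are square integrable, and $\langle R,V\rangle\ge c_U|V|^2$ almost surely.

**The Gaussian part.** Condition on $m$, outside a $\nu$-null set, and write
$$y=A^\#V,\qquad V=v+Ay,\qquad R=u+Hy.$$
Define $y',v',u'$ from $V',R'$ in the same way. Then $y'-y=(I-P^0)\Delta$, so $AP^0=HP^0=0$ gives $v'=v$ and $u'=u$. Also $y'=e^{-A}y+(I-P^0)\Xi$. Iterating this invariance yields
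$$(v,u,y)\overset d=\bigl(v,u,e^{-nA}y+(I-P^0)\Xi_n\bigr),\tag{B.1}$$
where $\Xi_n\sim\mathsf N(0,\int_0^ne^{-tA}Ce^{-tA^T}dt)$ is independent of $(v,u,y)$. In particular, with $|\cdot|_F$ the Frobenius norm,
$$\mathbb E[|P^uy|^2\mid m]=\mathbb E[|e^{-nA}P^uy|^2\mid m]+\int_0^n|e^{-tA}P^u\sigma|_F^2\,dt.$$
Boundedness in $n$ forces $P^uy=0$ and $P^u\sigma=0$. Letting $n\to\infty$ in (B.1) now shows that $y\sim\mathsf N(0,\bar S)$, independently of $(v,u)$.

**The flat part.** Zero lies in the support of $y$. By independence, the inequality $\langle u+Hy,v+Ay\rangle\ge c_U|v+Ay|^2$ therefore holds at $y=0$, so $\langle u,v\rangle\ge c_U|v|^2$.

Next, $A\bar S+\bar SA^T=P^sC(P^s)^T=(I-P^0)C(I-P^0)^T$. Since $H$ is symmetric and $HP^0=0$, this gives $\operatorname{tr}(HA\bar S)=\frac12\operatorname{tr}(HC)$. The cross terms in $\langle R,V\rangle$ have conditional mean zero, and hence
$$\mathbb E\langle R,V\rangle\ge c_U\mathbb E|v|^2+\tfrac12\int\operatorname{tr}(HC)\,d\nu.$$
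On the other hand, Fatou's lemma and Lemma A.2 give
$$\mathbb E\langle R,V\rangle\le\lim\mathbb E\langle R_0,V_0\rangle=\tfrac12\int\operatorname{tr}(HC)\,d\nu.$$
Thus $v=0$ and equality holds. In particular, $(m,V)\sim\nu\otimes\mathsf N(0,\Theta)$.

**Moment accuracy.** The nonnegative variables $\langle R_0,V_0\rangle$ converge in law and their means converge to the mean of the limit, so they are uniformly integrable. They dominate $c_U|V_0|^2$, and therefore $(M,V_0)$ converges in $W_2$. By continuity of $\Theta$, the measures $\nu_\pi\otimes\mathsf N(0,\Theta)$ have the same $W_2$ limit. The continuous function $|AP^uC|$ vanishes $\nu$-almost everywhere. Every sequence of steps and invariant laws has such a subsequence, which proves (3.1) and (3.2). ∎

## C Block coupling and tangential decoupling

From now on, Assumption 3.2 also holds.

**Lemma C.1 (Uniform splitting).** *On $\mathcal M$ we have $|e^{-tA}P^s|+|e^{tA}P^u|\le Ke^{-ct}$ for $t\ge0$. The matrices $P^0,P^s,P^u,A^\#$ and $e^{ct}e^{-tA}P^s$ are uniformly bounded, and they change by at most $K|A(m)-A(m')|$ between two roots. If $\mathcal M$ is finite, then $P^0=0$. If $\mathcal M$ is finite or $g$ is a gradient, then $\Pi=\mathsf n$.*

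*Proof.* Fix $m$ and $v$ with $P^0v=0$. The vectors $(\mathsf n(m+tv)-m)/t$ are bounded, and any limit point $u$ as $t\downarrow0$ lies in $\ker A$. The error bound gives $|Av|\ge c_g|v-u|$. Since $v=(I-P^0)(v-u)$, we obtain $|Av|\ge c_g|v|/(1+K_0)$.

By Lemma B.1, the nonzero eigenvalues thus stay a fixed distance from the imaginary axis. Three fixed contours separate the three spectral groups for all $m$, and compactness bounds the resolvents on them. Cauchy's formula and the resolvent identity give the matrix estimates.

For $v\in\ker A(m)$, the error bound gives $d_{\mathcal M}(m+tv)=o(t)$. If $\mathcal M$ is finite, this forces $v=0$. In general it implies $x-m\perp\ker A(m)$ for $m=\mathsf n(x)$. For a gradient drift $P^0$ is orthogonal, so $P^0(x-m)=0$. ∎

Define
$$\omega(\rho)=\sup\{|Dg(x)-Dg(y)|:y\in\mathcal M,\ |x-y|\le(2+2K_0)\rho\},\qquad\varphi(v)=\omega(|v|)|v|.$$
The function $\omega$ is bounded and tends to zero at zero.

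**Lemma C.2 (Linearized labels).** *The map $\Pi$ is a labeling. For $y\in\mathcal M$ and $x\in\mathbb R^d$, each of*
$$g(x)-A(y)(x-y),\qquad x-\Pi x-(I-P^0(y))(x-y),\qquad(P^u(\Pi x)-P^u(y))(x-\Pi x)$$
*has norm at most $K\varphi(x-y)$.*

*Proof.* The first bound is the mean value inequality. Let $m=\mathsf n(x)$ and $x'=m+P^0(m)(x-m)$. Then $|\Pi x-x'|\le|x'-m|\le K_0d_{\mathcal M}(x)$. Hence $\Pi$ is a labeling, and both $m$ and $\Pi x$ lie within $(2+2K_0)|x-y|$ of $y$. Lemma C.1 gives the third bound.

Since $A(m)(x'-m)=0$, we also have $|\Pi x-x'|\le|g(x')|/c_g\le K\varphi(x-y)$. Finally, $x-x'=A^\#(m)A(m)(x-m)$. Replace $A(m)(x-m)$ first by $g(x)$ and then by $A(y)(x-y)$, and replace $A^\#(m)$ by $A^\#(y)$. Each replacement costs at most $K\varphi(x-y)$, which proves the second bound. ∎

Take $\psi=\Pi$. Matrices without an argument are now evaluated at $Y_0$. Put $L_k=(X_k-Y_0)/\sqrt a$, so that $\|L_0\|_2\le K$ and $\|L_k\|_2\le KT$. The linearization error $\lambda$, the noise error $\varepsilon$ and the total error $\delta$ are
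$$\lambda=\max_{k\le N}\bigl\{a^{-1/2}\|\varphi(X_k-Y_0)\|_2+a\|L_k\|_2\bigr\},$$
$$\varepsilon^2=\mathbb E\,W_2^2\bigl(\mathcal L(P^c\Xi\mid X_0),\mathsf N(0,Q_T)\bigr),\qquad\delta=\varepsilon+T\lambda+e^{-cT}.$$
Also set $\varrho=\|A(Y_N)-A(Y_0)\|_2+\|\sigma(Y_N)-\sigma(Y_0)\|_2$. Fix $T_0\ge1$ such that $|e^{tA}P^u|\le1/2$ on $\mathcal M$ for $t\ge T_0$.

**Proposition C.3 (Block bounds).** *For every horizon $T\ge T_0$,*
$$\mathcal E_a(\pi)\le K(\delta+\sqrt{aT}),\qquad W_2(\pi,G_{a,\pi,T})\le K\sqrt a\,\delta,\tag{C.1}$$
$$W_2(\pi,\bar G_{a,\pi})\le K\sqrt a\,(\delta+\varrho+T^{-1/2}).\tag{C.2}$$
*The term $T^{-1/2}$ can be omitted if $P^sC(P^0)^T=0$ on $\mathcal M$. If $\mathcal M$ is finite, then $D_a(\pi)\le K(\delta+\sqrt a)$.*

*Proof.* All $O(\cdot)$ terms are measured in $L^2$. Lemma C.2 and (1.1) give, for $k\le N$,
$$L_k=e^{-aA}L_{k-1}+\sqrt a\xi_k+O(a\lambda),\qquad Z_k=(I-P^0)L_k+O(\lambda).\tag{C.3}$$
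Since $Z_0=L_0$, we have $P^0L_0=O(\lambda)$. Summing the recursion yields
$$P^sL_N=P^s\Xi+O(\lambda+e^{-cT}),\qquad P^0L_N=P^0\Xi+O(T\lambda).\tag{C.4}$$

**Unstable directions.** Let $u=\|P^uZ_0\|_2$. By Lemma C.2, $P^uL_k=P^u(Y_k)Z_k+O(\lambda)$. Stationarity then gives $\|P^uL_k\|_2\le u+K\lambda$ for all $k\le N$.

At $k=\lceil T_0/a\rceil$, the recursion writes $P^uL_k$ as $e^{-kaA}P^uZ_0$, plus a martingale term orthogonal to it, plus $O(\lambda)$. Hence $\|P^uL_k\|_2\ge2u-K\lambda$. It follows that $u\le K\lambda$ and $P^uL_N=O(\lambda)$.

**Gaussian coupling.** Choose optimal couplings conditionally on $X_0$ and extend the probability space. This provides a Brownian motion $B$, independent of $X_0$, with $\|P^c\Xi-\int_0^Te^{-tA}P^c\sigma\,dB_t\|_2=\varepsilon$. Define
$$\mathcal G(m,B)=\int_0^\infty e^{-tA(m)}P^s(m)\sigma(m)\,dB_t,\qquad G=\mathcal G(Y_0,B),\qquad\tilde Y=Y_0+\sqrt aP^0\sigma B_T.$$
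Since $Y_N-Y_0=\sqrt a(L_N-Z_N)$, equations (C.3)–(C.4) give
$$L_N=\int_0^Te^{-tA}P^c\sigma\,dB_t+O(\delta),\qquad Z_N=G+O(\delta),\qquad Y_N=\tilde Y+O(\sqrt a\delta).\tag{C.5}$$
We have $X_N=Y_0+\sqrt aL_N\sim\pi$ and $(Y_0,G)\sim w_\pi\otimes\mathsf N(0,\bar S)$. This proves (C.1).

**Decoupling.** Let $\hat B\sim\mathsf N(0,TI)$ be independent of everything else, and put
$$B'_t=B_t+\frac{t\wedge T}T(\hat B-B_T).$$
A Brownian bridge is independent of the endpoint, so $B'$ is a Brownian motion independent of $(X_0,B_T)$. Moreover,
$$\mathcal G(Y_0,B')-G=T^{-1}\int_0^Te^{-tA}P^s\sigma\,dt\;(\hat B-B_T)=O(T^{-1/2}).$$
Thus $X_N=\tilde Y+\sqrt a\,\mathcal G(Y_0,B')+O(\sqrt a(\delta+T^{-1/2}))$.

Let $B''$ be a Brownian motion independent of all previous variables. Then
$$\tilde Y+\sqrt a\,\mathcal G(Y_0,B')\overset d=\tilde Y+\sqrt a\,\mathcal G(Y_0,B'').$$
By (C.5) and Lemma C.1, the right side is within $K\sqrt a(\delta+\varrho)$ of $Y_N+\sqrt a\,\mathcal G(Y_N,B'')$ in $L^2$. The last variable has law $\bar G_{a,\pi}$, because $Y_N\sim w_\pi$. This proves (C.2). If $P^sC(P^0)^T=0$, then $G$ and $\tilde Y$ are already independent given $X_0$, and no resampling is needed.

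**Finite root sets.** Here $\tilde Y=Y_0$, so the event $\mathcal B=\{Y_N\ne Y_0\}$ has probability at most $Ka\delta^2$. Keep the coupling of $(Y_N,Z_N)$ and $(Y_0,G)$ outside $\mathcal B$. Since $Y_N\overset d=Y_0$, the two remaining subprobability laws have the same label marginal, and we couple them independently given the label. This part costs at most
$$2\mathbb E[|Z_N|^2+|G|^2;\mathcal B]\le4\|Z_N-G\|_2^2+6\|G\|_4^2\,\mathbb P(\mathcal B)^{1/2}\le K(\delta^2+\sqrt a\delta).$$
Hence $D_a(\pi)\le K(\delta+\sqrt a)$. ∎

*Proof of Theorem 3.3.* Fix a horizon with $T_*\ge T_0$, and write
$$L_k=Z_0-a\sum_{j<k}V_j+\sqrt a\sum_{j\le k}\xi_j.$$
The first two terms are USI, uniformly in $k\le N$, by $|Z_0|\le K|V_0|$, (3.2) and Minkowski's inequality. For the third, truncate each $\xi_j$ at a fixed level and center both pieces conditionally. The bounded pieces have a scaled sum bounded in $L^4$ by Rosenthal's inequality. The other pieces have a scaled sum that is small in $L^2$ by Lemma A.1.

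Thus $L_k$ is USI. Since $\omega(|X_k-Y_0|)$ is bounded and tends to zero in probability, $\lambda\to0$. Lemma A.3 gives $\varepsilon\to0$, and continuity gives $\varrho\to0$. By Proposition C.3, each quantity in the theorem has limit superior at most $K(e^{-cT_*}+T_*^{-1/2})$. Let $T_*\to\infty$. ∎

## D Quantitative linearization and noise approximation

Assumption 5.1 holds in this appendix. Put $\Psi(v)=\min(|v|^4,|v|^2)$ and $\epsilon_a=a^2+a^{p-1}$.

Near a saddle, $U$ takes its critical value at points that are not roots. We therefore combine two descent functions to obtain a higher moment bound.

**Lemma D.1 (Truncated fourth moment).** $\mathbb E\Psi(g(X))\le K\epsilon_a$.

*Proof.* First, $U$ is coercive. By dissipativity, the flow $\dot x=-g(x)$ reaches a fixed ball outside which $|g|\ge1$. Until then, $U$ decreases at rate at least $c_U|\dot x|$. Hence $U(x)\ge c_U|x|-K$.

Second, $U(\mathcal M)$ is finite. Let $\Omega(\rho)$ be the largest difference of $U$ between roots at distance at most $\rho$. Since $\nabla U=0$ on $\mathcal M$, we have $\Omega(\rho)\le K\rho^2$. At the midpoint of two such roots, $|g|\le K\rho^2$. For small $\rho$, the error bound then supplies a root within $0.6\rho$ of both. Thus $\Omega(\rho)\le2\Omega(0.6\rho)$, and iteration gives $\Omega(\rho)\le K(0.72)^n\rho^2\to0$. So $U$ is locally constant on the compact set $\mathcal M$.

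Choose a smooth nondecreasing $\chi$ with $\chi(t)=t$ on $[0,1]$ and $\chi$ constant on $[2,\infty)$. Put $U_1=U$ and $U_2=U+\gamma\chi(|g|^2)$. Since $|\langle\nabla|g|^2,g\rangle|\le K|g|^2$, a small $\gamma>0$ gives $\langle\nabla U_i,g\rangle\ge c_U|g|^2/2$. Reduce $\gamma$ until $\gamma\sup\chi$ is at most one and at most half of every gap in $U(\mathcal M)$.

Let $\phi'(t)=\min\{1,\operatorname{dist}(t,U(\mathcal M))\}$ and $f=\phi(U_1)+\phi(U_2)$. The choice of $\gamma$ gives $\phi'(U_1)+\phi'(U_2)\ge U_2-U_1$, and therefore
$$\langle\nabla f,g\rangle\ge c\Psi(g).$$
Both $U_i$ have bounded Hessians and satisfy $|\nabla U_i|\le Kd_{\mathcal M}$ and $\phi'(U_i)\le Kd_{\mathcal M}^2$. By coercivity, $\phi'(U_i)=1$ outside a compact set. Hence $\nabla f$ has local Lipschitz constant at most $K\min(1,d_{\mathcal M}^2)$.

With $\Delta=X_1-X_0$, stationarity and Taylor's formula yield
$$ca\,\mathbb E\Psi(g(X_0))\le K\mathbb E[|\Delta|^2\min(1,d_{\mathcal M}(X_0)^2)]+K\mathbb E\Psi(\Delta).$$
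The first term is at most $Ka^3$ by (A.1) and the error bound. For the second, use $\Psi(\Delta)\le|\Delta|^p$ when $d_{\mathcal M}(X_0)\le\rho_0$, and $\Psi(\Delta)\le|\Delta|^2$ otherwise. This bounds it by $K(a^p+a^3)$. ∎

**Lemma D.2 (Linearization error).** *For every horizon, $\lambda\le KT^2(\sqrt a+a^{(p-2)/2})$.*

*Proof.* We have $\varphi^2\le K\Psi$ and $\Psi(u+v)\le16|u|^4+4|v|^2$. It suffices to split
$$X_k-Y_0=(X_0-Y_0)-a\sum_{j<k}g(X_j)+a\sum_{j\le k}\xi_j$$
as $u+v$ with $\mathbb E|u|^4+\mathbb E|v|^2\le KT^4\epsilon_a$.

Split each $g(X_j)$ according to whether $|g(X_j)|\le1$. By Lemma D.1, the two pieces have fourth and second moments, respectively, at most $K\epsilon_a$. The same holds for $X_0-Y_0$, whose norm is at most $K|g(X_0)|$. Minkowski's inequality handles these terms.

Split $a\xi_j$ on the event $\{a|\xi_j|\le1,\ d_{\mathcal M}(X_{j-1})\le\rho_0\}$ and center both pieces conditionally. Rosenthal's inequality bounds the fourth moment of the first sum by $K\{(Na^2)^2+Na^p\}$. Orthogonality and (A.1) bound the second moment of the other by $KN(a^p+a^3)$. ∎

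**Lemma D.3 (Weighted martingale approximation).** *Let $q=\min(p,3)$. Let $\eta_1,\dots,\eta_N$ be martingale differences in a Euclidean space of dimension at most $d$, with conditional covariance $I$ and conditional $p$th moments at most $K$. Let $\Phi_k$ be deterministic linear maps into $\mathbb R^d$, and put $\Sigma_k=\sum_{j>k}\Phi_j\Phi_j^T$. Suppose $\theta_k\in(0,1]$ satisfies $\Phi_k\Phi_k^T\preceq\theta_k^2\Sigma_k$ whenever $\theta_k<1$. Then*
$$W_2\Bigl(\mathcal L\Bigl(\sum_k\Phi_k\eta_k\Bigr),\mathsf N(0,\Sigma_0)\Bigr)\le K\sum_k|\Phi_k|\theta_k^{q-1}+K\Bigl(\sum_k|\Phi_k|^2\theta_k^{p-2}\Bigr)^{1/2}.$$

*Proof.* Let $S_k=\sum_{j\le k}\Phi_j\eta_j$, let $\gamma$ be an independent standard Gaussian vector, and put $\mu_k=\mathcal L(S_k+\Sigma_k^{1/2}\gamma)$. Let $\mathsf W=\max_kW_2(\mu_k,\mu_0)$ be attained at $k=n$.

**A smooth test.** An optimal coupling $(u,v)$ of $\mu_n$ and $\mu_0$ satisfies $v\in\partial\phi(u)$ for a proper lower semicontinuous convex $\phi$. Thus $u=\operatorname{prox}_\phi(u+v)$. The map $\operatorname{prox}_\phi$ is a gradient, and $2\operatorname{prox}_\phi-I$ is $1$-Lipschitz (Moreau, 1965).

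Take $h$ with $\nabla h(z)=2\operatorname{prox}_\phi(2z)-2z$. Its gradient is $2$-Lipschitz and equals $u-v$ at $(u+v)/2$. Expansion at this midpoint gives $h(u)-h(v)\ge|u-v|^2/2$ and $|\nabla h(v)|\le2|u-v|$. Hence
$$\mathsf W^2\le2(\mu_nh-\mu_0h),\qquad\|\nabla h\|_{L^2(\mu_k)}\le4\mathsf W\quad\text{for all }k.$$

**One replacement.** Condition on the past at time $k-1$, and put
$$f(x)=\mathbb E_\gamma h(S_{k-1}+\Phi_kx+\Sigma_k^{1/2}\gamma),\qquad J^2=\mathbb E_\gamma|\nabla h(S_{k-1}+\Sigma_k^{1/2}\gamma)|^2.$$
Then $\mu_kh-\mu_{k-1}h=\mathbb E[f(\eta_k)-f(\gamma')]$ for an independent standard Gaussian $\gamma'$. Comparison with $\mu_{k-1}$ gives $\mathbb EJ\le4\mathsf W+K|\Phi_k|$. The gradient of $f$ is $2|\Phi_k|^2$-Lipschitz, so the difference is at most $K|\Phi_k|^2$ when $\theta_k=1$.

If $\theta_k<1$, write $\Phi_k=\Sigma_k^{1/2}\Lambda$ with $|\Lambda|\le\theta_k$. A Gaussian shift gives
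$$\nabla f(x)=\Phi_k^T\,\mathbb E_\gamma\bigl[\nabla h(S_{k-1}+\Sigma_k^{1/2}\gamma)\,e^{\langle\Lambda x,\gamma\rangle-|\Lambda x|^2/2}\bigr].$$
Differentiating twice and using Cauchy–Schwarz, we get $|D^3f(x)|\le K|\Phi_k|\theta_k^2J$ for $\theta_k|x|\le1$. The second-order Taylor remainder at zero is thus at most $K|\Phi_k|\theta_k^2J|x|^3$ on this ball, and at most $2|\Phi_k|^2|x|^2$ everywhere. For all $x$, it is therefore at most
$$K|\Phi_k|J\theta_k^{q-1}|x|^q+K|\Phi_k|^2\theta_k^{p-2}|x|^p.$$
The first two conditional moments of $\eta_k$ and $\gamma'$ agree, and $q-1\ge p-2$. Summing over $k$ gives
$$\mathsf W^2\le K\mathsf W\sum_k|\Phi_k|\theta_k^{q-1}+K\sum_k|\Phi_k|^2\theta_k^{p-2},$$
which implies the claim. ∎

*Proof of Theorem 5.2.* Take $T=T_a$, with $K_*$ large enough that $e^{-cT}\le\sqrt a$. Since $2<p<4$, Lemma D.2 gives $T\lambda=o(a^{(p-2)/4})$. It remains to bound $\varepsilon$ and $\varrho$.

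Put $s=\max_{k\le N}\|X_k-Y_0\|_2$. In general $s\le K\sqrt aT$. If $\mathcal M$ is finite, then $P^0=0$, and (C.3) gives $s\le K\sqrt a$.

**Normalizing the innovations.** Let $E$ be the orthogonal projector onto the range of $\sigma=\sigma(Y_0)$. The rank condition and compactness give $C(Y_0)\succeq cE$. Fix $\rho_1\le\rho_0$ so small that $\hat C_k=EC(X_{k-1})E\succeq(c/2)E$ whenever $|X_{k-1}-Y_0|\le\rho_1$.

On this event, set $\eta_k=\hat C_k^{-1/2}E\xi_k$, taking the inverse on the range of $E$. Otherwise let $\eta_k$ be an independent standard Gaussian vector in that range. Given $X_0$, these variables satisfy the hypotheses of Lemma D.3. On the first event,
$$\mathbb E_{k-1}|\xi_k-\sigma\eta_k|^2=|(I-E)(\sigma(X_{k-1})-\sigma)|_F^2+|\hat C_k^{1/2}-\sigma|_F^2\le K|X_{k-1}-Y_0|^{2\beta},$$
because the square root is Lipschitz on uniformly positive definite matrices. On the complement, the left side is at most $K(1+|g(X_{k-1})|^2)\le K|X_{k-1}-Y_0|^2$.

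Put $\Phi_k=\sqrt ae^{-(N-k)aA}P^c\sigma$. Martingale orthogonality gives
$$\Bigl\|P^c\Xi-\sum_k\Phi_k\eta_k\Bigr\|_2\le K\sqrt T\,s^\beta.\tag{D.1}$$
If $\mathcal M$ is finite, then $|e^{-tA}P^c|\le Ke^{-ct}$, and the factor $\sqrt T$ is absent.

**Choosing $\theta_k$.** Let $n=\min(N-k,\lfloor1/a\rfloor)$. For $v\in\mathbb R^d$, define
$$f(t)=\sqrt a\,\sigma(P^c)^Te^{-(N-k-tn)aA^T}v,\qquad0\le t\le1,$$
so that $f(j/n)=\Phi_{k+j}^Tv$. By the Cayley–Hamilton theorem, $f^{(d)}$ is a linear combination of $f,\dots,f^{(d-1)}$ with uniformly bounded coefficients. The interpolation inequalities $\sup|f^{(i)}|\le\eta\sup|f^{(d)}|+K_\eta\sup|f|$, valid for $i<d$ and every $\eta>0$, then give $\sup|f'|\le K\sup|f|$.

Hence $|f|\ge\frac12\sup|f|$ on an interval of length $c$. Once $n$ exceeds a constant, this gives $|f(0)|^2\le Kn^{-1}\sum_{j=1}^n|f(j/n)|^2$, and so $\Phi_k\Phi_k^T\preceq Kn^{-1}\Sigma_k$. With $i=N-k+1$, we may therefore take
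$$\theta_k=\min\{1,K(i^{-1/2}+\sqrt a)\}.$$

**Summation.** Since $|\Phi_k|\le K\sqrt a$ and $(q-2)/2>(p-2)/4$,
$$\sum_k|\Phi_k|\theta_k^{q-1}\le KTa^{(q-2)/2}\log(1/a)=o(a^{(p-2)/4}).$$
Since $(p-2)/2<1$,
$$\sum_k|\Phi_k|^2\theta_k^{p-2}\le Ka\sum_{i\le N}\bigl(i^{-(p-2)/2}+a^{(p-2)/2}\bigr)\le KTa^{(p-2)/2}.$$
If $\mathcal M$ is finite, the summand carries an additional factor $e^{-cia}$, and the factor $T$ is absent from the last bound.

Lemma D.3 and (D.1) now give $\delta\le Kr(a)$ for finite $\mathcal M$, and $\delta\le KT^{3/2}r(a)$ in general. Also $\varrho\le K\|Y_N-Y_0\|_2^\beta\le K(\sqrt aT)^\beta$. Proposition C.3 proves both parts. In the first part we also use $W_2(\pi,\bar G_{a,\pi})\le\sqrt aD_a(\pi)$, which follows by mixing the same-label couplings. ∎

## E Observable consequences and lower bounds

*Proof of Corollary 4.1.* The moment formula follows from (3.1). For symmetric $A$ and $\lambda_i,\lambda_j>0$, we have $\Theta_{ij}=\lambda_i\lambda_jC_{ij}\int_0^\infty e^{-(\lambda_i+\lambda_j)t}dt$. The projector $P^s$ removes the other entries. ∎

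*Proof of Corollary 4.2.* Suppose that $u(m+y)-u(m)=y^T\Lambda(m)y+o(|y|^2)$ uniformly on $\mathcal M$, with $\Lambda$ continuous. Suppose also that $|u(m+y)-u(m)|\le K|y|^2$ for all $y$. Since $Z$ is USI and $\mathcal E_a(\pi)\to0$,
$$a^{-1}\mathbb E[u(X)-u(Y)]=\int\operatorname{tr}(\Lambda\bar S)\,dw_\pi+o(1).$$
For $u=F$, we have $\Lambda=A/2$ and $\operatorname{tr}(A\bar S)=\frac12\operatorname{tr}(P^sC)$. This proves (4.1).

For $u=\langle\nabla f,g\rangle$, the constant and linear terms vanish on $\mathcal M$. The quadratic term is $y^TD^2f\,Ay+\frac12\sum_i\partial_if\,y^TD^2g_i\,y$. Comparison with Lemma A.2 proves (4.2). ∎

*Proof of Proposition 5.3.* Take additive symmetric noise with $\mathbb P(|\xi|>t)=t^{-p}(1+\log t)^{-2}$ for $t\ge1$. Its $p$th moment is finite, and $Z\overset d=\sqrt a\sum_{k\ge0}(1-a)^k\xi_k$. Let $R=\log(1/a)$. For $k\le1/a$ we have $(1-a)^k\ge1/4$, so each such summand exceeds $2R$ in absolute value with probability at least $ca^{p/2}R^{-p-2}$.

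Independent symmetric summands satisfy Lévy's inequality $\mathbb P(\sup_k|u_k|>t)\le2\mathbb P(|\sum_ku_k|>t)$. It gives
$$\mathbb P(|Z|>2R)\ge ca^{(p-2)/2}R^{-p-2}.$$
The function $(|z|-R)_+$ is $1$-Lipschitz, and its $L^2$ norm under the Gaussian target is at most $Ke^{-cR^2}$. Hence
$$D_a(\pi)\ge R\,\mathbb P(|Z|>2R)^{1/2}-Ke^{-cR^2}\ge ca^{(p-2)/4}R^{-p/2}.$$

For the second example, take $\xi(x,\zeta)=\sigma(x)\zeta$, where $\zeta$ is a symmetric sign and $\sigma(x)=1+\min(|x|,1)^\beta$. Stationarity gives
$$(2-a)\mathbb EZ^2=\mathbb E\sigma(X)^2\ge1+2a^{\beta/2}\mathbb P(|Z|\ge1).$$
By Theorem 3.3, $Z$ converges in law to $\mathsf N(0,1/2)$, so the last probability is bounded below. Therefore $D_a(\pi)\ge\|Z\|_2-2^{-1/2}\ge ca^{\beta/2}$. ∎
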